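# A Short Proof of Asymptotic Linearity for Generalized Jackknife Estimators of Weighted Average Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, Crump, and Jansson (2013) showed that a generalized jackknife makes a kernel-based weighted average derivative estimator asymptotically linear at bandwidths too small for conventional theory. This article gives a short proof under their moment, smoothness, and fixed-trimming assumptions. The logarithm of the density estimator is integrated by parts, and the two resulting terms are controlled by deleting one observation. No uniform convergence rates or U-statistic decompositions are needed. The theorem is obtained as stated whenever the coordinate bandwidths are of a common order of magnitude. For arbitrary diagonal bandwidth matrices the published statement is false. We prove it under two additional rate conditions, and show that both are necessary for it to hold throughout the original class of models.

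KEY WORDS: Bias correction; Efron–Stein inequality; Semiparametric estimation; Small bandwidths.

## 1. INTRODUCTION

A semiparametric estimator that depends nonlinearly on a kernel estimator can acquire a first-order bias when the bandwidth is small. Cattaneo, Crump, and Jansson (2013; CCJ hereafter) characterized this bias for weighted average derivatives. Their main result, Theorem 3, says that a linear combination of estimators computed at several bandwidths removes the bias and is asymptotically linear.

The proof in CCJ replaces the estimated score by a quadratic approximation, which turns the estimator into a triple sum over the observations. The mean and the fluctuations of that sum are analyzed separately. The approximation error is bounded using uniform convergence rates for the density estimator and its gradient. The argument rests on four lemmas proved in a supplement, together with a uniform convergence result.

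This article takes a shorter route, which never expands the score. The estimation error of the score is the gradient of $-\log(\hat f_n/f)$. When it is averaged against the population distribution, an integration by parts removes the gradient. Two leave-one-out bounds show that this average can replace the sample average and that it is asymptotically linear. What remains is the expectation of a scalar logarithm, and its first two Taylor terms are the two biases found by CCJ. Beyond elementary probability, the proof uses only the inequalities of Rosenthal and of Efron and Stein.

The theorem itself needs one correction. CCJ allow the $d$ coordinate bandwidths to vanish at unrelated rates, and in that generality their hypotheses are insufficient. We prove their statement unchanged when the ratio of the largest to the smallest bandwidth is bounded. For unrestricted ratios we prove it under two further rate conditions, and we give a counterexample whenever either fails. The proof therefore covers every kernel, jackknife scheme, and bandwidth sequence for which the published statement is true.

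Section 2 describes the setting and the result of CCJ, Section 3 states our results, and Section 4 concludes. Appendix A contains the whole proof of asymptotic linearity. Appendix B contains the counterexamples and is not needed for that proof.

### 1.1 Related Literature

Weighted average derivatives were studied by Stoker (1986) and Newey and Stoker (1993). Generalized jackknifing of kernel estimators goes back to Schucany and Sommers (1977). The estimator considered here, and the discovery of its small bandwidth biases, are due to CCJ. Cattaneo and Jansson (2018) and Choi and Yang (2020) developed general frameworks for such biases under high-level conditions. The latter again proceeds through a quadratic approximation and U- and V-statistics.

The individual devices used below are known. Integration by parts underlies the work of Stoker (1986) and also score matching (Hyvärinen 2005). In discussing CCJ, Chen (2013) pointed out that the estimand is linear in $\log f$ and used this to motivate sieve estimators. Here that linearity is used to analyze the kernel estimator itself.

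Leave-one-out arguments were used in place of sample splitting by Schick (1987). The covariance identity in Step 2 of Section A.2 is the "double centering" identity in the proof of Lemma 2 of Chen, Syrgkanis, and Austern (2022), who relate it to earlier work on cross-validation. Their lemma assumes that an observation has a negligible effect on its own summand, which can fail here. We carry that effect as a constant, in the form noted by Choi and Yang (2020). The Efron–Stein inequality was applied to kernel plug-in estimators by Delyon and Portier (2016) and by Moon et al. (2018), who also combined bandwidths to cancel bias. Our contribution is to combine these devices into a short proof and to determine the correct conditions for matrix bandwidths.

## 2. PRELIMINARIES

### 2.1 Model and Estimand

Let $z_i=(y_i,x_i')'$, $i=1,\dots,n$, be iid copies of $z=(y,x')'$, where $y$ is scalar and $x\in\mathbb R^d$ has density $f$. For $g(x)=\mathbb E[y|x]$ and a known weight function $w$, the estimand is

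$$\theta=\mathbb E[w(x)\nabla g(x)]. \tag{1}$$

**Assumption 1.** (a) $\mathbb E[y^2]<\infty$. (b) $w$ and $g$ are continuously differentiable. (c) The support $\mathcal W$ of $w$ is compact, and $f>0$ on $\mathcal W$. (d) For some integer $P\ge2$, $f$ and its derivatives up to order $P$ are bounded and continuous.

Assumption 1 of CCJ implies these conditions. In particular, (c) follows because their $f$ vanishes at infinity and is bounded away from zero wherever the weight is nonzero. (They write that set as $\{w>0\}$, treating the weight as nonnegative.)

Define

$$s=-\nabla w-w\frac{\nabla f}{f},\qquad a=wgf,\qquad b=\frac{\nabla a}{f},$$

all equal to zero off $\mathcal W$. The function $b$ is bounded and uniformly continuous, and $\mathbb E[b(x)]=\int\nabla a=0$. Since $b=w\nabla g-gs$, the efficient influence function of Newey and Stoker (1993) can be written as

$$\psi(z)=w(x)\nabla g(x)-\theta+[y-g(x)]s(x)=ys(x)-\theta+b(x).$$

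### 2.2 Estimator and Known Results

Let $H_n$ be a diagonal, positive definite bandwidth matrix, with determinant $|H_n|$, largest diagonal entry $\bar h_n$, and smallest diagonal entry $\underline h_n$. With $K_H(x)=|H|^{-1}K(H^{-1}x)$, define

$$\hat f_n(x;H)=\frac1n\sum_{j=1}^nK_H(x-x_j),\qquad \hat s_n(x;H)=-\nabla w(x)-w(x)\frac{\nabla\hat f_n(x;H)}{\hat f_n(x;H)},$$

$$\hat\theta_n(H)=\frac1n\sum_{i=1}^ny_i\hat s_n(x_i;H).$$

A ratio with zero denominator is set to zero. The next assumption is implied by Assumption 2 of CCJ, with the same $P$ as theirs.

**Assumption 2.** (a) $K$ is even and continuously differentiable, $K$ and $\nabla K$ are bounded, and $\int\|\nabla K\|<\infty$. (b) $\int|K(u)|(1+\|u\|^P)\,du<\infty$, $\int K=1$, and all moments of $K$ of degrees $1,\dots,P-1$ vanish.

Fix an integer $0\le J<1+d/2$ and distinct positive constants $c_0=1,c_1,\dots,c_J$. Let the weights $\omega_0,\dots,\omega_J$ solve

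$$\sum_{j=0}^J\omega_j=1,\qquad\sum_{j=0}^J\omega_jc_j^{2k-d}=0\quad(0\le k<J). \tag{2}$$

The generalized jackknife estimator is $\tilde\theta_n=\sum_{j=0}^J\omega_j\hat\theta_n(c_jH_n)$. For $J=0$ it is simply $\hat\theta_n(H_n)$.

Theorem 3 of CCJ asserts that, under their assumptions,

$$\tilde\theta_n-\theta=\frac1n\sum_{i=1}^n\psi(z_i)+o_p(n^{-1/2}) \tag{3}$$

provided that $J\ge\max\{1,(d-2)/8\}$, that

$$n\bar h_n^{2P}\to0,\qquad\frac{n|H_n|^{3/2}\underline h_n}{(\log n)^{3/2}}\to\infty, \tag{4}$$

and, if $d=1$, that $n|H_n|^3\to\infty$.

## 3. THEORETICAL RESULTS

In place of (4) we use the weaker conditions

$$n\bar h_n^{2P}\to0,\qquad n|H_n|^{3/2}\to\infty. \tag{5}$$

We also use

$$n|H_n|\underline h_n^2\to\infty, \tag{6}$$

which makes the pointwise variance of $\nabla\hat f_n$ vanish.

### 3.1 A Stochastic Expansion

The first result gives the small bandwidth bias in closed form.

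**Theorem 1.** *If Assumptions 1 and 2 and conditions (5) and (6) hold, then*

$$\hat\theta_n(H_n)-\theta=\frac1n\sum_{i=1}^n\psi(z_i)+\frac{\mathcal B(H_n)}{n|H_n|}+o_p(n^{-1/2}), \tag{7}$$

*where*

$$\mathcal B(H)=\int_{\mathcal W}\nabla a(x)\left[\frac{K(0)}{f(x)}-\frac1{2f(x)^2}\int K(u)^2f(x-Hu)\,du\right]dx. \tag{8}$$

The two terms in brackets come from the two terms of $\log(1+t)\approx t-t^2/2$. In the terminology of CCJ, the first is the leave-in bias and the second is the nonlinearity bias.

*Remark 1.* Theorem 1 takes the place of Theorem 2 and Lemma 1 of CCJ, which are phrased in terms of their quadratic approximation. As $H\to0$,

$$\mathcal B(H)\to\Big(K(0)-\tfrac12\int K^2\Big)\int_{\mathcal W} wg\,\frac{\nabla f}{f}.$$

This limit is their constant $\mathcal B_0$, because $\int K(u)\nabla K(u)u'\,du=-\frac12I_d\int K^2$.

### 3.2 Asymptotic Linearity of the Jackknife Estimator

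By (8), $\mathcal B(tH_n)$ is a smooth even function of $t$, and the weights (2) cancel its Taylor terms of degree below $2J$. The terms that remain are negligible if

$$n|H_n|^2\,\bar h_n^{-4J}\to\infty. \tag{9}$$

**Theorem 2.** *If Assumptions 1 and 2 and conditions (5), (6), and (9) hold, then (3) holds.*

**Corollary 1.** *Under the hypotheses of Theorem 3 of CCJ, (3) holds whenever $\bar h_n/\underline h_n$ is bounded.*

*Remark 2.* For $H_n=h_nI_d$, Theorem 2 requires $nh_n^{2P}\to0$ and $nh_n^{\alpha}\to\infty$, where $\alpha=\max\{3d/2,\ d+2,\ 2d-4J\}$. No logarithmic factor appears. Taking $J=0$ gives Theorem 1 of CCJ for such bandwidths.

### 3.3 Bandwidths of Different Orders

When $\bar h_n/\underline h_n$ is unbounded, the hypotheses of CCJ imply neither (6) nor (9). Condition (6) is in fact assumed in their Lemma A-2, although not in the theorem that invokes it. Neither condition can be dropped.

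**Theorem 3.** *Let $K$ satisfy Assumption 2 and let $H_n$ satisfy (5). Suppose that either (a) condition (6) fails, or (b) $J\ge1$ and condition (9) fails. Then (3) fails for some weight function and distribution of $z$ that satisfy Assumption 1 of CCJ, with $f$ the standard normal density.*

Both cases occur under the hypotheses of CCJ.

*Example 1.* Let $d=2$, $P=4$, $J=1$, and $H_n=\operatorname{diag}(n^{-2/7},n^{-1/7})$. Then $n\bar h_n^{2P}=n^{-1/7}$ and $n|H_n|^{3/2}\underline h_n=n^{1/14}$, so (4) holds. But $n|H_n|\underline h_n^2=1$, so (6) fails.

*Example 2.* Let $d=10$, $P=12$, $J=1$, and $H_n=\operatorname{diag}(n^{-1/20},n^{-1/16},\dots,n^{-1/16})$. Then $n\bar h_n^{2P}=n^{-1/5}$, $n|H_n|^{3/2}\underline h_n=n^{3/160}$, and $n|H_n|\underline h_n^2=n^{21/80}$, so (4) and (6) hold. But $n|H_n|^2\bar h_n^{-4}=n^{-1/40}$, so (9) fails.

Together, Theorems 2 and 3 settle the matrix case. For a kernel, jackknife scheme, and bandwidth sequence allowed by Theorem 3 of CCJ, the conclusion (3) holds in all of their models if and only if (6) and (9) hold.

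## 4. CONCLUSION

Under fixed trimming, the small bandwidth behavior of the weighted average derivative estimator follows from pointwise moments of the density estimator. Integration by parts reduces the bias to the mean of a logarithm, and deleting one observation controls the fluctuations. The argument proves the jackknife theorem of CCJ for bandwidths of a common order and yields the exact additional conditions needed otherwise. Their results on variance estimation and uniform convergence are separate from that theorem and are not revisited here.

## APPENDIX A: PROOFS

Write $H$, $\bar h$, $\underline h$ for $H_n$, $\bar h_n$, $\underline h_n$, and let $N=n|H|$. Condition (5) implies that $\bar h^P$ and $N^{-3/2}$ are both $o(n^{-1/2})$, and that $N\le n$ for large $n$. The letter $C$ denotes constants that do not depend on $n$ or on $x\in\mathcal W$.

We use two classical inequalities.

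* **Rosenthal (1970).** If $X_1,\dots,X_n$ are independent with mean zero, then $\mathbb E(\sum_jX_j)^6\le C\{(\sum_j\mathbb EX_j^2)^3+\sum_j\mathbb EX_j^6\}$.
* **Efron and Stein (1981)**, in the form given by Boucheron, Lugosi, and Massart (2013, Theorem 3.1). Let $T$ be a square-integrable function of independent variables, and let $T_j$ be any square-integrable function of all but the $j$th. Then $\mathbb E\|T-\mathbb ET\|^2\le\sum_j\mathbb E\|T-T_j\|^2$.

### A.1 A Useful Lemma

For $x$ with $f(x)>0$ and a set $A$ of one or two indices, define

$$\eta_j(x)=\frac{K_H(x-x_j)}{nf(x)},\qquad\delta_A(x)=\frac{K(0)}{Nf(x)}+\sum_{j\notin A}\eta_j(x)-1.$$

We write $\delta_i$ and $\delta_{ij}$ for $A=\{i\}$ and $A=\{i,j\}$. The function $\delta_A$ is independent of the observations in $A$, and $\delta_1=\delta_{12}+\eta_2$.

**Lemma A-1.** *Under the assumptions of Theorem 1, uniformly in $x\in\mathcal W$:*

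*(a) $|\eta_j|\le C/N$, $\ n\mathbb E\eta_j^2\le C/N$, and $\ n\mathbb E\|\nabla\eta_j\|^2=o(1)$;*

*(b) $\mathbb E\delta_A=K(0)/(Nf)+o(n^{-1/2})$, $\ \mathbb E\delta_A^6=O(N^{-3})$, and $\ \mathbb E\|\nabla\delta_A\|^2=o(1)$.*

*Proof.* The first bound in (a) holds because $K$ and $1/f$ are bounded. A change of variables gives

$$n\mathbb E\eta_j^2=\frac1{Nf(x)^2}\int K(u)^2f(x-Hu)\,du\le\frac CN. \tag{A.1}$$

In the same way, $n\mathbb E\|\nabla\eta_j\|^2\le C/(N\underline h^2)$, which vanishes by (6).

For (b), note that $n\mathbb E\eta_j=\int K(u)f(x-Hu)\,du/f(x)$. By Taylor's theorem this is $1+O(\bar h^P)$, and its gradient is $O(\bar h)$. This gives the formula for $\mathbb E\delta_A$, and also $\mathbb E\delta_A=O(N^{-1/2})$ and $\mathbb E\nabla\delta_A=o(1)$. By independence and (a),

$$\mathbb E\|\nabla\delta_A-\mathbb E\nabla\delta_A\|^2\le n\mathbb E\|\nabla\eta_j\|^2=o(1).$$

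By Rosenthal's inequality and (a), $\mathbb E(\delta_A-\mathbb E\delta_A)^6\le C(N^{-3}+N^{-5})$. ∎

### A.2 Proof of Theorem 1

Fix a smooth, compactly supported function $L$ with $L(t)=\log(1+t)$ for $|t|\le1/2$. Its derivative $\dot L$ is bounded and Lipschitz, $\dot L(0)=1$, and $|L(t)-t+t^2/2|\le C|t|^3$. Put

$$L_A(x)=L(\delta_A(x)),\qquad\zeta_A(z)=-y\,w(x)\nabla L_A(x),$$

with $\zeta_A(z)=0$ for $x\notin\mathcal W$. Let $m_A$ be the integral of $\zeta_A(z)$ with respect to the distribution of $z$, holding the sample fixed. Since $a$ has compact support, integration by parts gives

$$m_A=-\int_{\mathcal W}a\,\nabla L_A\,dx=\int_{\mathcal W}\nabla a\;L_A\,dx. \tag{A.2}$$

**Step 1: An exact representation.** Because $K$ is even, $\nabla K(0)=0$. Hence the functions $\hat f_n(\cdot\,;H)/f$ and $1+\delta_i$ have the same value and the same gradient at $x_i$. If $x_i\in\mathcal W$ and $|\delta_i(x_i)|\le1/2$, it follows that

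$$y_i[\hat s_n(x_i;H)-s(x_i)]=\zeta_i(z_i).$$

If $x_i\notin\mathcal W$, both sides are zero. By Markov's inequality and the independence of $\delta_i$ and $x_i$, the probability that this identity fails for some $i$ is at most $2^6n\sup_{\mathcal W}\mathbb E\delta_1^6=O(n/N^3)=o(1)$. So, with probability tending to one,

$$\hat\theta_n(H)=\frac1n\sum_{i=1}^ny_is(x_i)+\frac1n\sum_{i=1}^n\xi_i+\frac1n\sum_{i=1}^nm_i,\qquad\xi_i=\zeta_i(z_i)-m_i. \tag{A.3}$$

**Step 2: The average of the $\xi_i$ is negligible.** For $j\ne i$ let $\xi_i^{(j)}=\zeta_{ij}(z_i)-m_{ij}$. Both $\xi_i$ and $\xi_i^{(j)}$ have mean zero when integrated over $z_i$, and $\xi_i^{(j)}$ does not involve $z_j$. Therefore

$$\mathbb E[\xi_1'\xi_2]=\mathbb E\big[(\xi_1-\xi_1^{(2)})'(\xi_2-\xi_2^{(1)})\big].$$

By symmetry and the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E\Big\|\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big\|^2&\le\mathbb E\|\xi_1\|^2+n\mathbb E\|\xi_1-\xi_1^{(2)}\|^2\\&\le\mathbb E[y^2w(x)^2]\,\sup_{\mathcal W}\Big\{\mathbb E\|\nabla L_1\|^2+n\mathbb E\|\nabla L_1-\nabla L_{12}\|^2\Big\}.\end{aligned}$$

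The second line holds because conditional centering does not increase second moments, and because $z_1$ is independent of $(L_1,L_{12})$. The chain rule gives

$$\|\nabla L_1\|\le C\|\nabla\delta_1\|,\qquad\|\nabla L_1-\nabla L_{12}\|\le C\|\nabla\eta_2\|+C|\eta_2|\,\|\nabla\delta_{12}\|.$$

Since $\eta_2$ and $\delta_{12}$ are independent, Lemma A-1 shows that the supremum tends to zero. Thus $n^{-1}\sum_i\xi_i=o_p(n^{-1/2})$.

**Step 3: The average of the $m_i$ is asymptotically linear.** Let

$$T=m_1-\frac1n\sum_{k\ne1}b(x_k),\qquad T_j=m_{1j}-\frac1n\sum_{k\ne1,j}b(x_k)\quad(j\ge2).$$

By the mean value theorem, $L_1-L_{12}=\eta_2(1+\rho)$ on $\mathcal W$, where $|\rho|\le C(|\delta_{12}|+1/N)$. Also $n\eta_2(x)\nabla a(x)=b(x)K_H(x-x_2)$. So (A.2) gives

$$n(T-T_2)=\int K(u)[b(x_2+Hu)-b(x_2)]\,du+\int_{\mathcal W}b(x)K_H(x-x_2)\rho(x)\,dx.$$

The first integral tends to zero uniformly in $x_2$, because $b$ is bounded and uniformly continuous. By the Cauchy–Schwarz inequality, the squared norm of the second is at most

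$$C\int_{\mathcal W}|K_H(x-x_2)|\,\{\delta_{12}(x)^2+N^{-2}\}\,dx.$$

This has mean $O(1/N)$, because $\delta_{12}$ is independent of $x_2$. The Efron–Stein inequality now yields

$$\mathbb E\|T-\mathbb ET\|^2\le n\mathbb E\|T-T_2\|^2=o(1/n).$$

Here $\mathbb ET=\mathbb Em_1$, and the same bound holds with any index $i$ in place of $1$. Averaging over $i$, by the triangle inequality in $L^2$, gives

$$\frac1n\sum_{i=1}^nm_i=\mathbb Em_1+\frac1n\sum_{i=1}^nb(x_i)+o_p(n^{-1/2}). \tag{A.4}$$

**Step 4: The mean.** Uniformly on $\mathcal W$, Lemma A-1 shows that $\mathbb E|\delta_1|^3=O(N^{-3/2})$ and $(\mathbb E\delta_1)^2=O(N^{-2}+n^{-1})$. Both are $o(n^{-1/2})$. Moreover, $\mathbb V[\delta_1]=(n-1)\mathbb V[\eta_2]=n\mathbb E\eta_2^2+O(1/n)$. Hence

$$\mathbb EL_1=\mathbb E\delta_1-\tfrac12\mathbb E\delta_1^2+o(n^{-1/2})=\frac{K(0)}{Nf}-\frac n2\,\mathbb E\eta_2^2+o(n^{-1/2}).$$

By (A.1) and (A.2), $\mathbb Em_1=\mathcal B(H)/N+o(n^{-1/2})$. Substituting this, (A.4), and Step 2 into (A.3), and using $\psi=ys-\theta+b$, gives (7). ∎

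### A.3 Proof of Theorem 2 and Corollary 1

Define $\beta(t)=\mathcal B(tH)$ for real $t$ by formula (8). Theorem 1 applies to each $c_jH$, so

$$\tilde\theta_n-\theta-\frac1n\sum_{i=1}^n\psi(z_i)=\frac1N\sum_{j=0}^J\omega_jc_j^{-d}\beta(c_j)+o_p(n^{-1/2}). \tag{A.5}$$

The function $\beta$ is even because $K$ is even. Differentiating under the integral shows that $\beta^{(k)}(t)=O(\bar h^k)$, uniformly in $t$, for $0\le k\le P$.

Let $r=\min(2J,P)$. The Taylor terms of $\beta$ at zero of degree below $r$ involve only the powers $t^{2k}$ with $k<J$, and these are cancelled by (2). The deterministic term in (A.5) is therefore $O(\bar h^r/N)$. This is $o(n^{-1/2})$, by (9) if $r=2J$ and by (5) if $r=P$. Theorem 2 follows.

For Corollary 1, note that (4) implies (5). When $\bar h/\underline h$ is bounded, (4) also gives $n\bar h^{3d/2+1}\to\infty$, while (6) and (9) read $n\bar h^{d+2}\to\infty$ and $n\bar h^{2d-4J}\to\infty$. Condition (6) is assumed if $d=1$, and it follows from $d+2\le3d/2+1$ if $d\ge2$. Condition (9) follows because $J\ge(d-2)/8$ is equivalent to $2d-4J\le3d/2+1$. ∎

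## APPENDIX B: NECESSITY OF THE BANDWIDTH CONDITIONS

This appendix proves Theorem 3. Let $x\sim\mathcal N(0,I_d)$ and $y=g+\varepsilon$, where $g$ is a constant and $\varepsilon\sim\mathcal N(0,1)$ is independent of $x$. Let $w\ge0$ be smooth, compactly supported, and not identically zero. Then $\theta=0$ and $\psi=\varepsilon s(x)$.

The matrix $\mathbb E[\psi\psi']=\mathbb E[ss']$ is positive definite, because $s=-\nabla(wf)/f$ and $wf$ cannot be constant along any direction. The other parts of Assumption 1 of CCJ plainly hold.

### B.1 Proof of Theorem 3(a)

Take $g=0$. Pass to a subsequence on which $\tau=\sqrt N\,\underline h$ is bounded and $\underline h$ is the $k$th diagonal entry of $H$, for a fixed $k$. Let $D_i$ be the $k$th coordinate of $\sum_j\omega_j\hat s_n(x_i;c_jH)-s(x_i)$.

Suppose that (3) holds. Then $n^{-1/2}\sum_iy_iD_i\to_p0$. Given the regressors, this sum is $\mathcal N(0,V_n)$ with $V_n=n^{-1}\sum_iD_i^2$, so $V_n\to_p0$. By exchangeability,

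$$\mathbb E\min(D_1^2,1)\le\mathbb E\min(V_n,1)\to0.$$

Hence $\tau D_1\to_p0$.

Now condition on $x_1=x$, where $w(x)>0$. Computing means and variances as in Lemma A-1 shows, without using (6), that $\hat f_n(x;c_jH)\to_pf(x)$ and $\tau\,\partial_k\hat f_n(x;c_jH)=O_p(1)$. With $\tilde K(u)=\sum_j\omega_jc_j^{-d}K(u/c_j)$, it follows that

$$\tau D_1=-\frac{w(x)}{f(x)}\Big\{\frac1{\sqrt N}\sum_{i=2}^n(\partial_k\tilde K)\big(H^{-1}(x-x_i)\big)-\tau\,\partial_kf(x)\Big\}+o_p(1).$$

The expression in braces has mean $o(1)$, and its variance tends to $f(x)\int(\partial_k\tilde K)^2$. This limit is positive, since an integrable function with integral one cannot be constant along a coordinate direction. The summands are independent and uniformly $O(N^{-1/2})$. By Lindeberg's theorem, $\tau D_1$ has a nondegenerate normal limit conditionally on $x_1=x$. Since $\mathbb P[w(x_1)>0]>0$, this contradicts $\tau D_1\to_p0$. ∎

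### B.2 Proof of Theorem 3(b)

By part (a) we may assume (6), so that (A.5) holds. Pass to a subsequence on which $\sqrt n\,\bar h^{2J}/N$ is bounded away from zero and $H/\bar h\to\Lambda\ne0$. Then (5) forces $2J<P$. Taking one more Taylor term than in Section A.3 gives

$$\sum_{j=0}^J\omega_jc_j^{-d}\beta(c_j)=\frac{\gamma\,\beta^{(2J)}(0)}{(2J)!}+O(\bar h^{2J+1}),\qquad\gamma=\sum_{j=0}^J\omega_jc_j^{2J-d}.$$

Here $\gamma\ne0$. Otherwise, by (2), the numbers $\omega_jc_j^{-d}$ would solve a homogeneous Vandermonde system with the distinct nodes $c_j^2$, and would all vanish.

Let $p(v)=\int K(u)^2(u'\Lambda v)^{2J}du$, a nonzero homogeneous polynomial of degree $2J$. Since $f$ is Gaussian, $p(\nabla)f=qf$ for a polynomial $q$ whose leading part is $p$. Take $g=1$, so that $a=wf$. By (8) and an integration by parts,

$$\bar h^{-2J}\beta^{(2J)}(0)\to-\frac12\int\nabla a\,\frac qf=\frac12\int wf\,\nabla\Big(\frac qf\Big).$$

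The function $q/f$ is not constant, so one of its partial derivatives has a fixed strict sign on some ball. Choose $w$ with support in that ball. The limit is then nonzero, and the deterministic term in (A.5) is not $o(n^{-1/2})$. Thus (3) fails. ∎

## REFERENCES

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford: Oxford University Press.

Cattaneo, M. D., Crump, R. K., and Jansson, M. (2013), "Generalized Jackknife Estimators of Weighted Average Derivatives" (with discussion), *Journal of the American Statistical Association*, 108, 1243–1268.

Cattaneo, M. D., and Jansson, M. (2018), "Kernel-Based Semiparametric Estimators: Small Bandwidth Asymptotics and Bootstrap Consistency," *Econometrica*, 86, 955–995.

Chen, Q., Syrgkanis, V., and Austern, M. (2022), "Debiased Machine Learning Without Sample-Splitting for Stable Estimators," *Advances in Neural Information Processing Systems*, 35; arXiv:2206.01825.

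Chen, X. (2013), "Comment," *Journal of the American Statistical Association*, 108, 1262–1264.

Choi, J., and Yang, X. (2020), "Bias Correction and Robust Inference in Semiparametric Models," arXiv:1908.00414.

Delyon, B., and Portier, F. (2016), "Integral Approximation by Kernel Smoothing," *Bernoulli*, 22, 2177–2208.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Hyvärinen, A. (2005), "Estimation of Non-Normalized Statistical Models by Score Matching," *Journal of Machine Learning Research*, 6, 695–709.

Moon, K. R., Sricharan, K., Greenewald, K., and Hero, A. O. (2018), "Ensemble Estimation of Information Divergence," *Entropy*, 20, 560; arXiv:1601.06884.

Newey, W. K., and Stoker, T. M. (1993), "Efficiency of Weighted Average Derivative Estimators and Index Models," *Econometrica*, 61, 1199–1223.

Rosenthal, H. P. (1970), "On the Subspaces of $L^p$ ($p>2$) Spanned by Sequences of Independent Random Variables," *Israel Journal of Mathematics*, 8, 273–303.

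Schick, A. (1987), "A Note on the Construction of Asymptotically Linear Estimators," *Journal of Statistical Planning and Inference*, 16, 89–105.

Schucany, W. R., and Sommers, J. P. (1977), "Improvement of Kernel Type Density Estimators," *Journal of the American Statistical Association*, 72, 420–423.

Stoker, T. M. (1986), "Consistent Estimation of Scaled Coefficients," *Econometrica*, 54, 1461–1481.
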